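# Root-Exponential Actuator Scheduling in Stable Undirected Positive Networks With Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately a weighted sparse actuator schedule can reproduce the controllability Gramian of an undirected positive network, that is, a system with a symmetric nonnegative state matrix and one actuator per node. With $D$ activations per node on average, the guarantee for general linear systems is a relative error of order $D^{-1/2}$. We show that for networks of spectral radius at most one, the optimal worst-case error is $\exp(-\Theta(\sqrt D))$. The upper bound is attained in deterministic polynomial time, with constants independent of the dimension, the horizon, and the edge weights. The lower bound holds on explicit consensus networks. We then construct unstable undirected positive networks on which the order $D^{-1/2}$ cannot be improved. Between these regimes, we determine the logarithm of the optimal worst-case error up to constant factors, for all sufficiently large $D$.

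## I. Introduction

The control of large networks with few actuators has been studied intensively for more than a decade. Choosing a smallest fixed set of actuators that ensures controllability is NP-hard [2], and a small fixed set may require exponentially large control energy [3]. Time-varying schedules offer a way around both difficulties; see [4] for a recent survey.

Siami, Olshevsky, and Jadbabaie [1] connected actuator scheduling with the spectral sparsification method of [5]. For a system with $n$ states and horizon $t\ge n$, they activate $d>1$ actuators per step on average. The resulting Gramian approximates the fully actuated one with relative error
$$\epsilon=\frac{2}{\sqrt D+1/\sqrt D},\qquad D:=\frac{dt}{n}.\tag{1}$$
They also argue that (1) is optimal up to a constant factor [1, Remark 5]. Their example is a directed cycle with inputs acting on pairs of nodes. It therefore leaves open whether (1) is optimal for undirected networks with node actuators, such as the consensus network of [1, Example 2].

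Two other lines of work bear on this question. Random space–time sampling of graph diffusions [6] uses a number of samples that again scales as $\epsilon^{-2}$. Approximation by exponential sums [7], [8] gives a much better dependence on $\epsilon$: for a symmetric state matrix, it suffices to activate all nodes at $\mathcal O(\log t\,\log(1/\epsilon))$ instants. The factor $\log t$, however, forfeits the main feature of [1], which is that $d$ is independent of the dimension when $t=n$.

Our main contribution is to determine how far (1) can be improved on undirected positive networks.

- If the spectral radius is at most one, $\mathcal O(n\log^2(1/\epsilon))$ activations suffice at every horizon (Theorem 1).
- This order is necessary in the worst case, even for consensus networks with $t=n$ (Theorem 2).
- Without stability, (1) is optimal up to a constant factor. For fixed $D$, a spectral radius of $1+\mathcal O_D(1/t)$ is enough to force this (Theorem 3).

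Corollary 2 joins these statements into a single tradeoff. As in the weighted problem of [1], the input scalings are free, and the budget constrains the average number of active actuators.

The upper bound rests on a consequence of positivity. Although a network may have arbitrarily many time scales, its nearly indistinguishable nodes can be merged so that an average node matters at only $\mathcal O(\log(1/\epsilon))$ scales. For the consensus lower bound, we construct networks in which the errors of different nodes cannot cancel. Every node must then solve a scalar approximation problem by itself.

**Potential application domains.** Theorem 1 covers leader scheduling in undirected consensus networks. By duality, it also covers the scheduling of node measurements in linearized epidemics with a symmetric nonnegative state matrix, at or below the epidemic threshold. Theorem 3 shows that no such guarantee holds uniformly above that threshold.

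## II. Preliminaries and Definitions

### A. Mathematical Notations

We write $[n]=\{1,\dots,n\}$ and denote the standard basis vectors by $e_j$. The symbols $\le$ and $|\cdot|$ act entrywise on matrices, while $\preceq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues $\lambda_a(X)$ are listed in decreasing order, and $X_{ST}$ is the submatrix with rows $S$ and columns $T$. The constants $c,C>0$, and those implicit in asymptotic notation, are absolute unless a subscript indicates otherwise. Running times count arithmetic operations, as in [1].

### B. Networks and Controllability

We consider the dynamics
$$x(k+1)=Ax(k)+\sum_{j\in[n]}s_j(k)\,e_j\,u_j(k),\qquad 0\le k<t.$$
A schedule is described by the weights $c_{jk}:=s_j^2(t-1-k)$. A pair $(j,k)$ with $c_{jk}>0$ is an *activation* of node $j$ at *lag* $k$. The fully actuated and scheduled Gramians are
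$$\mathcal W=\sum_{k=0}^{t-1}A^k(A^k)^\top,\qquad \mathcal W_s=\sum_{j,k}c_{jk}(A^ke_j)(A^ke_j)^\top.$$

**Definition 1.** The system is an *undirected positive network* if $A=A^\top\ge0$. Its *growth* over the horizon is
$$g:=t\log\max\{1,\|A\|\}.$$
It is *stable* if $\|A\|\le1$, so marginal stability is included. It is a *consensus network* if every row of $A$ sums to one.

For symmetric $A$ we have $\mathcal W=f(A^2)$, where
$$f(z):=\sum_{k=0}^{t-1}z^k.$$

### C. Sparsification, Quadrature, and Stieltjes Matrices

We use three known tools. The first is the stable-rank form of the theorem of [5].

**Lemma 1** (Cohen, Nelson, and Woodruff [9, Section 4]). *Let $R=\sum_iv_iv_i^\top$, $\kappa\ge1$, and $\delta\in(0,1/2)$. A deterministic polynomial-time algorithm finds weights $a_i\ge0$, of which $\mathcal O(\kappa/\delta^2)$ are nonzero, such that*
$$\Big\|\sum_ia_iv_iv_i^\top-R\Big\|\le\delta\big(\|R\|+\operatorname{Trace}(R)/\kappa\big).$$

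We need the following consequence for $0<\eta\le1/4$. If
$$\|R\|=\mathcal O(1)\quad\text{and}\quad\operatorname{Trace}(R)=\mathcal O(\eta^2n),\tag{2}$$
then $\mathcal O(n)$ nonzero weights give error $\mathcal O(\eta)$. Indeed, take $(\kappa,\delta)=(\eta^2n,\eta)$ when $\eta^2n\ge1$, and $(\kappa,\delta)=(1,1/(4\sqrt n))$ otherwise.

The second tool is a standard quadrature estimate on dyadic intervals.

**Lemma 2.** *Let $J$ be a finite set of integers, $\omega_k\in[0,1]$ for $k\in J$, and $P=\lceil\log_{3/2}(1/\eta)\rceil$. There are weights $w_k\ge0$ on $J$, at most $P$ of them nonzero, such that $\sum_{k\in J}(w_k-\omega_k)\phi(k)=0$ for all polynomials $\phi$ of degree less than $P$. If $J\subseteq[a,2a]$ with $a\ge0$, any such weights satisfy*
$$\Big|\sum_{k\in J}(w_k-\omega_k)z^k\Big|\le2\eta\sum_{k\in J}z^{k/8},\qquad z\in[0,1].$$

*Proof.* The weights are given by Carathéodory's theorem for cones, and can be found by successively eliminating linear dependencies. For $z=e^{-y}$, the Taylor polynomial of $k\mapsto e^{-yk}$ at $3a/2$, of degree $P-1$, has error on $[a,2a]$ at most
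$$\frac{(ya/2)^P}{P!}e^{-ya}\le(2/3)^Pe^{3ya/4}e^{-ya}\le\eta z^{a/4}.$$
Now use $\sum w_k=\sum\omega_k\le|J|$ and $z^{a/4}\le z^{k/8}$ for $k\in J$. The case $z=0$ follows by continuity. ∎

Since $\sum_{k<t}z^{k/8}\le8f(z)$, the errors over disjoint such subsets of $[0,t)$ add up to at most $16\eta f(z)$.

Finally, a *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. The following facts are classical [10], [11].

**Lemma 3.** *Let $M$ be Stieltjes, $G=M^{-1}$, and $X=(G_{SS})^{-1}$ for a nonempty $S\subseteq[n]$.*

*(a) $G\ge0$.*

*(b) $X$ is Stieltjes, $X\le M_{SS}$, and $G_{[n]S}X\ge0$.*

*(c) $G_{li}G_{ij}\le G_{lj}G_{ii}$ for all $i,j,l$.*

*(d) Every $Z\succeq0$ with nonpositive off-diagonal entries satisfies $Z\preceq2\operatorname{diag}(Z)$.*

*Proof.* For (a), see [10, Chapter 6]. It also applies to $M_{TT}$, where $T=[n]\setminus S$. Part (b) then follows from
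$$X=M_{SS}-M_{ST}M_{TT}^{-1}M_{TS},\qquad G_{TS}X=-M_{TT}^{-1}M_{TS}.$$
For $S=\{i\}$, the identity $G_{TT}-G_{TS}G_{ST}/G_{ii}=M_{TT}^{-1}$ gives the nontrivial cases of (c). Part (d) follows from $x^\top Zx+|x|^\top Z|x|\le2\sum_iZ_{ii}x_i^2$. ∎

## III. Sparse Actuator Selection Problems on Networks

**Definition 2.** A schedule is an *$\epsilon$-approximation* if
$$(1-\epsilon)\mathcal W\preceq\mathcal W_s\preceq(1+\epsilon)\mathcal W.\tag{3}$$

With $dt=Dn$ activations, this is the $(\epsilon,d)$-approximation of [1]. A *systemic metric* in the sense of [1] is a nonincreasing function $\rho$ of the Gramian that is homogeneous of degree $-1$. For $\epsilon<1$, condition (3) places every such $\rho(\mathcal W_s)$ between $\rho(\mathcal W)/(1+\epsilon)$ and $\rho(\mathcal W)/(1-\epsilon)$. The converse also holds, because $1/(x^\top\mathcal Wx)$ is systemic for each $x\ne0$. Our bounds therefore describe the cost of preserving all systemic metrics at once.

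We address two questions for undirected positive networks:

- How many activations does (3) require in the worst case?
- How does the answer depend on stability?

## IV. A Weighted Sparse Actuator Schedule

### A. Merging Nodes at One Time Scale

Fix $0<\eta\le1/4$ and a Stieltjes matrix $M\succeq I$. Define
$$G=M^{-1},\qquad\Gamma=G-G^2,\qquad\gamma_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}}.$$
The quantity $-\log\gamma_{ij}$ is a version of Chebotarev's logarithmic forest distance [12].

Let $V=\{j:G_{jj}\ge\eta^2\}$. Choose a maximal subset $S\subseteq V$ such that $\gamma_{ij}\le1-\eta$ for distinct $i,j\in S$. Assign to every $j\in V$ a representative $i(j)\in S$ with $\gamma_{j,i(j)}>1-\eta$, and set
$$m_i=\begin{cases}\sum_{j:\,i(j)=i}G_{jj}/G_{ii},&i\in S,\\0,&i\in V\setminus S,\\1,&i\notin V.\end{cases}\tag{4}$$

**Lemma 4.** *We have $\|G\operatorname{diag}(m)G-G^2\|\le5\eta$, and $m_i\le4\eta^{-4}$ for $i\in S$.*

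*Proof.* Form $G'$ from $G$ by replacing each column $j\in V$ with $\sqrt{G_{jj}/G_{ii}}\,Ge_i$, where $i=i(j)$. Then $G'G'^\top=G\operatorname{diag}(m)G$. By Lemma 3(c), for every $l$,
$$(1-\eta)\gamma_{lj}\le\gamma_{li}\le(1-\eta)^{-1}\gamma_{lj}.$$
Thus $|G'-G|\le2\eta G$. Since $G\ge0$ and $\|G\|\le1$, it follows that $\|G'-G\|\le2\eta$. Hence $\|G'G'^\top-G^2\|\le4\eta+4\eta^2\le5\eta$.

For $i\in S$, we have $m_i\eta^4\le m_iG_{ii}^2\le(G'G'^\top)_{ii}\le4$. ∎

The next lemma is the key to the upper bound. A matrix with few large eigenvalues can in general have many large diagonal entries. After merging, positivity rules this out.

**Lemma 5.** *For every $\sigma>0$,*
$$\sum_{i\in S}\min\{\sigma,\Gamma_{ii}\}\le3\sum_{a=1}^n\min\{\sigma,128\eta^{-15}\lambda_a(\Gamma)\}.$$

*Proof.* Assume $S\ne\emptyset$, and let $X=(G_{SS})^{-1}\succeq I$. Applying Lemma 3(b) to $X$ and a pair $\{i,j\}\subseteq S$ gives
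$$|X_{ij}|\le\frac{G_{ij}}{G_{ii}G_{jj}(1-\gamma_{ij}^2)}\le\eta^{-5}G_{ij}.$$
Since $(XG_{SS})_{ii}=1$ and $G^2\preceq G$,
$$X_{ii}G_{ii}=1+\sum_{j\in S\setminus\{i\}}|X_{ij}|G_{ij}\le1+\eta^{-5}G_{ii}.$$
So $X_{ii}\le2\eta^{-5}$, and Lemma 3(d) yields $X\preceq\beta I$ with $\beta=4\eta^{-5}$.

Next, let $H=G_{[n]S}X\ge0$ and
$$Z:=X\Gamma_{SS}X=X-H^\top H.$$
Then $0\preceq Z\preceq\beta I$, and $Z_{ij}\le X_{ij}\le0$ for $i\ne j$.

Write $X_{ii}e_i=Xe_i+v$. The vector $v$ has entries $-X_{ji}$ for $j\ne i$ and vanishes at $i$. Therefore $\|v\|^2\le\|Ze_i\|^2\le\beta Z_{ii}$. Using $X_{ii}\ge1$ and $\|\Gamma\|\le1/4$, we obtain
$$\sqrt{\Gamma_{ii}}\le\|\Gamma_{SS}^{1/2}(Xe_i+v)\|\le\big(1+\sqrt\beta/2\big)\sqrt{Z_{ii}}\le\sqrt{\beta Z_{ii}}.\tag{5}$$

Fix $\lambda>0$, and suppose that $T=\{i\in S:\Gamma_{ii}>\lambda\}$ is nonempty. Scale $Z_{TT}$ symmetrically to have unit diagonal. The eigenvalues of the scaled matrix average one, and they lie in $[0,2]$ by Lemma 3(d). At least $|T|/3$ of them are therefore at least $1/2$.

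By (5) and the Courant–Fischer theorem, $Z$ has at least $|T|/3$ eigenvalues larger than $\lambda/(2\beta)$. Moreover, $\lambda_a(Z)\le\beta^2\lambda_a(\Gamma_{SS})\le\beta^2\lambda_a(\Gamma)$. Hence
$$|\{i\in S:\Gamma_{ii}>\lambda\}|\le3\,|\{a:2\beta^3\lambda_a(\Gamma)>\lambda\}|.$$
Integrating over $\lambda\in(0,\sigma)$ completes the proof. ∎

### B. Deterministic Construction

Algorithm 1 applies the merging step at every dyadic time scale. Its target weights $\omega_k$ equal one, except in the proof of Corollary 1.

> **Algorithm 1: A schedule for a stable undirected positive network**
>
> **Input:** $A$, $t$, $\eta\in(0,1/4]$, and $\omega_0,\dots,\omega_{t-1}\in[0,1]$.
>
> **Output:** Weights $c_{jk}\ge0$.
>
> 1. Set $Q=(1+1/t)I-A^2$. Set $c_{j0}=\omega_0$ for all $j$, and mark these activations.
> 2. For each $\tau\in\{1,2,4,\dots\}$ with $\tau<t$:
>    - Compute the weights $w_k$ of Lemma 2 on $J_\tau=\{k<t:\tau\le k<2\tau\}$.
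>    - Compute $G_\tau,\Gamma_\tau,V_\tau,S_\tau,m^\tau$ from $M=I+\tau Q$, as in Section IV-A.
>    - Set $c_{jk}=w_km_j^\tau$ for $j\in[n]$ and $k\in J_\tau$. Mark the activations with $j\in S_\tau$ and $(\Gamma_\tau)_{jj}\ge\eta^7$.
> 3. Apply Lemma 1, with the parameters given after (2), to the vectors $\sqrt{c_{jk}}\,\mathcal W^{-1/2}A^ke_j$ of the unmarked activations. Multiply their weights by the resulting coefficients.

**Theorem 1.** *Let a stable undirected positive network, a horizon $t\ge1$, and $\epsilon\in(0,1/2]$ be given. With $\eta=\epsilon/C$, Algorithm 1 constructs in deterministic polynomial time an $\epsilon$-approximation with $\mathcal O(n\log^2(1/\epsilon))$ activations.*

*Proof.* For arbitrary target weights, we show that the algorithm uses $\mathcal O(n\log^2(1/\eta))$ activations and achieves
$$\Big\|\mathcal W^{-1/2}\Big(\mathcal W_s-\sum_{k<t}\omega_kA^{2k}\Big)\mathcal W^{-1/2}\Big\|=\mathcal O(\eta).\tag{6}$$

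Since $A^2\ge0$ and $\|A\|\le1$, each $I+\tau Q$ is Stieltjes and satisfies $I+\tau Q\succeq I$. For $k\in J_\tau$, define the symmetric matrix
$$F_k=\sqrt{w_k}\,\mathcal W^{-1/2}A^k(I+\tau Q).$$
We claim that, for all scales $\tau$ and $\tau_0$,
$$\sum_{k\in J_\tau}F_k^2\preceq35\,\Gamma_\tau,\qquad\sum_{\tau\ge\tau_0}\Gamma_\tau\preceq2G_{\tau_0}\preceq2I.\tag{7}$$

All these matrices are functions of $A^2$. Let $z$ be an eigenvalue of $A^2$, and put $q=1+1/t-z$ and $u=\tau q$. We have
$$qf(z)=1-z^t+f(z)/t\ge1.$$
Also, $z^k\le e^{1-u}$ on $J_\tau$, and $\sum_{k\in J_\tau}w_k\le\tau$. The eigenvalue of the first sum in (7) is thus at most
$$u(1+u)^2e^{1-u}\le\frac{35u}{(1+u)^2},$$
which is the corresponding eigenvalue of $35\Gamma_\tau$. The second claim follows by telescoping the inequality $\Gamma_\tau\preceq2(G_\tau-G_{2\tau})$.

*Error after Step 2.* Replacing $\omega_k$ by $w_k$ contributes at most $16\eta$ to (6). Introducing the weights $m^\tau$ contributes
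$$\sum_\tau\sum_{k\in J_\tau}F_k\big(G_\tau\operatorname{diag}(m^\tau)G_\tau-G_\tau^2\big)F_k.$$
By Lemma 4 and (7), this matrix lies between $-350\eta I$ and $350\eta I$.

*Marked activations.* Put $\kappa=128\eta^{-22}$. Lemma 5 with $\sigma=\eta^7$ gives
$$\sum_\tau\sum_{i\in S_\tau}\min\{1,\eta^{-7}(\Gamma_\tau)_{ii}\}\le3\sum_q\sum_\tau\min\Big\{1,\kappa\tau q,\frac{\kappa}{\tau q}\Big\}\le3n(2\log_2\kappa+5),\tag{8}$$
where $q$ runs over the eigenvalues of $Q$. For the last inequality, at most $2\log_2\kappa+1$ dyadic scales have $\tau q\in[1/\kappa,\kappa]$, and each geometric tail sums to at most two.

There are consequently $\mathcal O(n\log(1/\eta))$ marked pairs $(i,\tau)$. Each uses $\mathcal O(\log(1/\eta))$ lags. Step 1 adds at most $n$ activations.

*Unmarked activations.* Let $R$ be the sum of the outer products of the vectors in Step 3. The error bound after Step 2 shows that $\|R\|=\mathcal O(1)$. Node $j$ at scale $\tau$ contributes to $\operatorname{Trace}(R)$ at most
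$$m_j^\tau\sum_{k\in J_\tau}\|F_kG_\tau e_j\|^2\le35\,m_j^\tau(\Gamma_\tau)_{jj}.$$

If $\tau_0$ is the first scale with $j\notin V_{\tau_0}$, then (7) gives $\sum_{\tau\ge\tau_0}(\Gamma_\tau)_{jj}<2\eta^2$. The pairs with $j\notin V_\tau$ therefore contribute at most $70\eta^2n$.

By Lemma 4 and (8), the unmarked pairs with $j\in S_\tau$ contribute at most
$$140\eta^{-4}\cdot\eta^7\cdot\mathcal O(n\log(1/\eta))=\mathcal O(\eta^2n).$$
Hence (2) holds. Step 3 retains $\mathcal O(n)$ unmarked activations and adds $\mathcal O(\eta)$ to the error. This proves (6).

Finally, there are at most $1+\log_2t$ scales, and each step takes polynomial time. ∎

The next corollary allows unstable networks.

**Corollary 1.** *For $\epsilon\in(0,1/2]$, every undirected positive network of growth $g$ has an $\epsilon$-approximation with*
$$\mathcal O\Big(n\log\frac1\epsilon\,\Big[\log\frac1\epsilon+\log(2+g)\Big]\Big)$$
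*activations.*

*Proof.* We may assume that $\lambda:=\|A\|^2>1$. Let $t_0=\lfloor t/(2+g)\rfloor$, so that $\lambda^{t_0}\le e^2$.

If $t_0\ge1$, run Algorithm 1 on $A/\sqrt\lambda$, with horizon $t_0$ and targets $\omega_k=e^{-2}\lambda^k$. Multiply the output weights at lag $k$ by $e^2\lambda^{-k}$. By (6), this approximates $\sum_{k<t_0}A^{2k}$ within $\pm\mathcal O(\eta)\mathcal W$.

For the remaining lags, put $k'=t+t_0-1-k$. Both $k$ and $k'$ range over $[t_0,t)$. Partition these lags according to the dyadic blocks containing $k$ and $k'$, treating $\{0\}$ as a block. This common refinement of two interval partitions has $\mathcal O(\log(2+g))$ parts. On each part, give every node the weights of Lemma 2 with $\omega_k=1$.

At an eigenvalue $z\le1$ of $A^2$, the error is at most $16\eta f(z)$. For $z>1$, apply Lemma 2 in the variable $k'$, in which the weights remain exact for polynomials. The error is at most
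$$16\eta z^{t+t_0-1}f(1/z)=16\eta z^{t_0}f(z)\le16e^2\eta f(z).$$
Taking $\eta=\epsilon/C$ gives the result. ∎

## V. Feasibility Results

### A. Networks With Prescribed Eigenspaces

Let $O=[U_1\ \cdots\ U_p]$ be an orthogonal $r\times r$ matrix, and let $\mu_1,\dots,\mu_p>0$. Define
$$\tilde A=\sum_{\alpha=1}^pe^{-\mu_\alpha/(2t)}U_\alpha U_\alpha^\top.\tag{9}$$
We remove the negative entries using Gremban's double cover [13]. Choose a symmetric $T\ge|\tilde A|$. For $n$ divisible by $2r$, let $A$ be the direct sum of $n/(2r)$ copies of
$$\frac12\begin{bmatrix}T+\tilde A&T-\tilde A\\T-\tilde A&T+\tilde A\end{bmatrix}.\tag{10}$$
This is an undirected positive network with the same row sums as $T$.

For the choice $T=|\tilde A|$, those sums are at most $1+\sqrt r\,\|I-\tilde A\|$. In that case,
$$g\le\sqrt r\,\max_\alpha\mu_\alpha.\tag{11}$$

**Lemma 6.** *Suppose that $A$ has an $\epsilon$-approximation with at most $Dn$ activations. Then there are weights $c_{jk}\ge0$, $j\in[r]$, at most $2Dr$ of them nonzero, such that the numbers*
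$$y_j^\alpha=\frac{\sum_kc_{jk}e^{-k\mu_\alpha/t}}{f(e^{-\mu_\alpha/t})}-1$$
*satisfy $\|U_\alpha^\top\operatorname{diag}(y^\alpha)U_\alpha\|\le\epsilon$ for every $\alpha$.*

*Proof.* Some copy of (10) has at most $2Dr$ activations. Let $c_{jk}$ be the average of the weights of its nodes $j$ and $r+j$.

For $x$ in the range of $U_\alpha$, the vector $(x,-x)$ on this copy is an eigenvector with eigenvalue $e^{-\mu_\alpha/(2t)}$. Testing (3) on it gives $|\sum_jy_j^\alpha x_j^2|\le\epsilon\|x\|^2$. ∎

### B. A Lower Bound for Consensus Networks

We first choose the rates $\mu_\alpha$. The next lemma uses the familiar link between exponential sums and low-rank matrices (cf. [8]).

**Lemma 7.** *Let $N\ge1$ be an integer and $0<h\le2\pi$. Put*
$$\theta=e^{-\pi^2/h},\qquad\nu_a=(\pi^2/h+3)e^{ah},\qquad\mathcal M=\{\nu_a+\nu_b:0\le a,b\le N\}.$$
*For all sufficiently large $t$, depending only on $N$ and $h$, every real sum $\phi(\mu)=\sum_{l=1}^Nc_le^{-x_l\mu}$ satisfies*
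$$\max_{\mu\in\mathcal M}\Big|\frac{\phi(\mu)}{f(e^{-\mu/t})}-1\Big|\ge\frac\theta4.$$

*Proof.* As $t\to\infty$, we have $\mu f(e^{-\mu/t})/t\to1-e^{-\mu}$. On $\mathcal M$, we also have $e^{-\mu}<\theta/20$. For large $t$, failure of the claim would therefore imply $|\mu\phi(\mu)/t-1|<\theta/2$ throughout $\mathcal M$.

Consider the $(N+1)\times(N+1)$ matrices
$$\Phi_{ab}=\frac{2\sqrt{\nu_a\nu_b}}t\,\phi(\nu_a+\nu_b),\qquad\Psi_{ab}=\frac{2\sqrt{\nu_a\nu_b}}{\nu_a+\nu_b}=\operatorname{sech}\frac{(a-b)h}2.$$
The first has rank at most $N$. The row sums of the second are at most $1+2\pi/h\le4\pi/h$. Hence $\|\Phi-\Psi\|<2\pi\theta/h$.

By Poisson summation, the symbol of the Toeplitz matrix $\Psi$ at $\xi\in[-\pi,\pi]$ is
$$\frac{2\pi}h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\xi+2\pi l)}h\ge\frac{2\pi\theta}h.$$
Thus $\Psi\succeq(2\pi\theta/h)I$. It follows that $\Phi$ is nonsingular, a contradiction. ∎

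Next, we choose eigenspaces that are close to coordinate subspaces, yet detect an error at any single node.

**Lemma 8.** *Let $p\ge2$, $r=p(4p+1)$, and $0<\zeta\le1/(32p^3)$. There is an orthogonal $r\times r$ matrix $O=[U_1\ \cdots\ U_p]$ with $\|O-I\|\le2p\zeta$ such that*
$$\|U_\alpha^\top\operatorname{diag}(y)U_\alpha\|\ge\frac{\zeta^2}4\|y\|_\infty\qquad\text{for all }\alpha\in[p],\ y\in\mathbb R^r.$$

*Proof.* Index the coordinates by $[p]\times\mathbb Z_{4p+1}$, with classes $\mathcal F_\alpha=\{\alpha\}\times\mathbb Z_{4p+1}$. For $\alpha\ne\beta$, join $(\beta,i)$ to the two nodes $(\alpha,i\pm(\alpha+\beta))$.

For fixed $\alpha$, this pair determines $(\beta,i)$. Its sum determines $i$, since the modulus is odd. Its difference then determines $\alpha+\beta$, since $1\le\alpha+\beta\le2p$. Thus each $j\notin\mathcal F_\alpha$ is the only common neighbor of its two neighbors in $\mathcal F_\alpha$.

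Let $K$ have entry $\operatorname{sign}(\beta-\alpha)$ on each edge from $\mathcal F_\alpha$ to $\mathcal F_\beta$, and zeros elsewhere. Then $K$ is skew-symmetric with $\|K\|\le2p$. Set $O=e^{\zeta K}$, and let $U_\alpha$ consist of the columns in $\mathcal F_\alpha$. We have
$$\|O-I\|\le2p\zeta,\qquad\|O-I-\zeta K\|\le2p^2\zeta^2.$$

Write the columns of $O$ as $e_a+v_a$. For $a,b\in\mathcal F_\alpha$, we have $|v_a(b)|\le2p^2\zeta^2$, because $K_{ba}=0$.

Normalize $\|y\|_\infty=1$, and put $Y=\operatorname{diag}(y)$ and $\delta=\|U_\alpha^\top YU_\alpha\|$. The diagonal entry at $a\in\mathcal F_\alpha$ equals $y_a+2y_av_a(a)+v_a^\top Yv_a$. Hence
$$|y_a|\le\delta+8p^2\zeta^2.\tag{12}$$

Now let $j\notin\mathcal F_\alpha$ have neighbors $a,b\in\mathcal F_\alpha$. The $(a,b)$ entry equals
$$y_av_b(a)+y_bv_a(b)+v_a^\top Yv_b.$$
Its last term differs from $\zeta^2(Ke_a)^\top YKe_b=\zeta^2y_j$ by at most $8p^3\zeta^3$. Using (12), we get
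$$\zeta^2|y_j|\le\delta+4p^2\zeta^2(\delta+8p^2\zeta^2)+8p^3\zeta^3\le2\delta+\zeta^2/2.\tag{13}$$
Some coordinate of $y$ has modulus one. Either (12) or (13) then gives $\delta\ge\zeta^2/4$. ∎

In the next two theorems, *for all admissible $n,t$* means for all multiples $n$ of some integer $n_0$ and all $t\ge t_*$, where $n_0$ and $t_*$ depend only on the stated parameters. In particular, this includes arbitrarily large $t=n$, for which $D=d$.

**Theorem 2.** *Let $D\ge1$ be an integer. For all admissible $n,t$, there is a consensus network on which every $\epsilon$-approximation with at most $Dn$ activations satisfies*
$$\epsilon\ge cD^{-12}e^{-4\pi\sqrt D}.$$

*Proof.* Take $N=2D$ and $h=\pi/(2\sqrt D)$ in Lemma 7. Let $\mu_1,\dots,\mu_p$ enumerate $\mathcal M$. Then $2\le p\le9D^2$, $\theta=e^{-2\pi\sqrt D}$, and the ratio of the largest rate to the smallest is $e^{\pi\sqrt D}$.

Take $O$ from Lemma 8 with
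$$\zeta=\frac{e^{-\pi\sqrt D}}{32p^3},$$
and define $\tilde A$ by (9).

We have $\tilde A=I-O\Lambda O^\top$, where $\Lambda$ is diagonal with entries $1-e^{-\mu_\alpha/(2t)}\in(0,1)$. By concavity, $\|\Lambda\|\le e^{\pi\sqrt D}\lambda_{\min}(\Lambda)$. Every row of $O\Lambda O^\top-\Lambda$ has $\ell_1$ norm at most
$$2\sqrt r\,\|O-I\|\,\|\Lambda\|\le12p^2\zeta\|\Lambda\|\le\lambda_{\min}(\Lambda).$$
Consequently, the rows of $|\tilde A|$ sum to at most one. Add nonnegative diagonal entries to obtain a matrix $T$ with unit row sums. Then (10) defines a consensus network.

Apply Lemma 6. Some $j\in[r]$ has at most $2D=N$ nonzero weights. By Lemma 7, $|y_j^\alpha|\ge\theta/4$ for some $\alpha$. Lemma 8 now yields
$$\epsilon\ge\frac{\zeta^2\theta}{16}=2^{-14}p^{-6}e^{-4\pi\sqrt D}.$$
Since $p\le9D^2$, the result follows. ∎

**Remark 1.** At the cost of halving $c$, the network can be taken connected. Replace $A$ by $(1-\delta)A+\delta\mathbf 1\mathbf 1^\top/n$. The columns of its powers are probability vectors, so taking traces in (3) bounds all schedule weights uniformly in $\delta$. If the halved bound failed along a sequence $\delta\to0$, a limit of schedules would contradict Theorem 2.

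### C. Lower Bounds for Unstable Networks

Without stability, the eigenspaces need not be close to coordinate subspaces. Every node can then matter at every time scale.

**Theorem 3.** *There is an absolute constant $C_1$ such that the following hold for every integer $D\ge1$.*

*(i) For all admissible $n,t$, there is an undirected positive network with $\log(2+g)\le C_1D$ on which every $\epsilon$-approximation with at most $Dn$ activations has*
$$\epsilon\ge\frac1{100\sqrt D}.$$

*(ii) Let $\sqrt D\le\ell\le D$. For all admissible $n,t$, there is an undirected positive network with $\log(2+g)\le C_1\ell$ on which every such approximation has*
$$\epsilon\ge cD^{-12}e^{-2\pi^2D/\ell}.$$

*Proof.* Both parts use (10) with $T=|\tilde A|$.

For (ii), take $N=2D$ and $h=\ell/(2D)$ in Lemma 7, and $\zeta=1/(32p^3)$ in Lemma 8. As in Theorem 2, we obtain $\epsilon\ge\zeta^2\theta/16$. By (11), $g=\mathcal O(D^3e^\ell)$, which gives the growth bound.

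For (i), choose a power of two $p\in[2^{13}D,2^{14}D)$. Let $\mathbb F$ be the field with $p$ elements, enumerated as $\iota_1,\dots,\iota_p$. Index $r=p^4$ coordinates by the additive group $\mathbb F^2\times\mathbb F^2$. Let $O_{ja}=r^{-1/2}\chi_a(j)$ be its Walsh–Hadamard matrix, where $\chi_a\chi_b=\chi_{a+b}$. Let $U_\alpha$ contain the columns in
$$\mathcal F_\alpha=\{(x,x'):x\cdot x'=\iota_\alpha\}.$$
Set $\mu_\alpha=2^\alpha$, and let $t\ge2^p$. By (11), $g\le p^22^p$, as required. We may assume $\epsilon\le1/2$. Take $c_{jk}$ and $y^\alpha$ from Lemma 6.

*Errors at different nodes cannot cancel.* For every $b=(v,v')$, at least $p^2/2$ elements $a\in\mathcal F_\alpha$ satisfy $a+b\in\mathcal F_\alpha$. To see this, suppose $v\ne0$. For each of the $p^2-p$ vectors $x\notin\mathbb Fv$, the equations
$$x\cdot x'=\iota_\alpha,\qquad(x+v)\cdot(x'+v')=\iota_\alpha$$
have a unique solution $x'$. The case $v'\ne0$ is symmetric, and the count for $b=0$ is at least as large.

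The $(a,a')$ entry of $U_\alpha^\top\operatorname{diag}(y)U_\alpha$ is $\hat y(a+a')$, where $\hat y(b)=r^{-1}\sum_jy_j\chi_b(j)$. Parseval's identity gives
$$|\mathcal F_\alpha|\epsilon^2\ge\|U_\alpha^\top\operatorname{diag}(y^\alpha)U_\alpha\|_F^2\ge\frac{p^2}2\cdot\frac{\|y^\alpha\|^2}r.$$
Summing over $\alpha$, and separately inspecting a diagonal entry, we find
$$\sum_{j,\alpha}(y_j^\alpha)^2\le2p^2r\epsilon^2,\qquad\Big|\sum_jy_j^\alpha\Big|\le r/2.\tag{14}$$

*One activation serves few time scales.* Define $\psi_k\in\mathbb R^p$ by
$$\psi_k(\alpha)=e^{-k\mu_\alpha/t}/f(e^{-\mu_\alpha/t}),$$
so that $1+y_j^\alpha=\sum_kc_{jk}\psi_k(\alpha)$.

The sequence $2^\alpha e^{-2^\alpha k/t}$ has successive ratios $2e^{-u}$, where $u=2^\alpha k/t$. These ratios are at least $3/2$ for $u\le1/4$ and at most $1/2$ for $u\ge2$. At most three indices lie between these ranges. The sum of the sequence is thus at most eight times its maximum. Since $\mu_\alpha f(e^{-\mu_\alpha/t})/t\in[0.8,1.6]$, we obtain $\|\psi_k\|_1\le16\|\psi_k\|_2$.

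Nonnegativity, the Cauchy–Schwarz inequality over the at most $2Dr$ activations, and (14) now give
$$\sum_{j,\alpha}(1+y_j^\alpha)^2\ge\sum_{j,k}c_{jk}^2\|\psi_k\|_2^2\ge\frac{\big(\sum_{j,\alpha}(1+y_j^\alpha)\big)^2}{512Dr}\ge\frac{rp^2}{2^{11}D}.$$
Expanding the square and using (14) again, we get
$$2p^2r\epsilon^2\ge\frac{rp^2}{2^{11}D}-2rp\ge\frac{rp^2}{2^{12}D}.$$
Hence $\epsilon^2\ge2^{-13}/D$, which proves (i). ∎

### D. Tradeoffs

For a given network and horizon, consider the smallest error attainable with at most $Dn$ activations. Let $\mathcal E(D,g)$ be its supremum over all $n,t$ and all undirected positive networks of growth at most $g$.

**Corollary 2.** *For all sufficiently large integers $D$, uniformly in $g\ge0$,*
$$\log\frac1{\mathcal E(D,g)}=\Theta\Big(\log D+\frac D{\sqrt D+\log(2+g)}\Big).$$
*In particular, $\mathcal E(D,0)=\exp(-\Theta(\sqrt D))$. If $\log(2+g)\ge C_1D$, then $\mathcal E(D,g)=\Theta(D^{-1/2})$.*

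*Proof.* Put $L=\log(2+g)$. The theorem of [5] reweights any sum of rank-one positive semidefinite $n\times n$ matrices, using at most $Dn$ terms, with relative error at most $2/\sqrt D$. Thus $\mathcal E(D,g)\le2/\sqrt D$.

Corollary 1 gives $\log(1/\mathcal E)\ge cD/(\sqrt D+L)$ whenever the right side is at least $\log2$. Together, these prove the lower estimate on the logarithm.

For the reverse estimate, use Theorem 2 when $L\le C_1\sqrt D$. Otherwise, use Theorem 3(ii) with $\ell=\min\{D,L/C_1\}$. The last assertion follows from Theorem 3(i). ∎

## VI. Examples

Theorem 3 shows that stability cannot be removed from Theorem 1. Two further examples show the same for nonnegativity and symmetry.

**Example 1 (Signed network).** The matrix $\tilde A$ in the proof of Theorem 3(i) is symmetric and has norm less than one. The conclusion of Lemma 6 holds for it directly, by testing (3) on the range of each $U_\alpha$. With at most $D$ activations per node on average, its error is therefore at least $1/(100\sqrt D)$.

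**Example 2 (Directed network).** We adapt the idea of [1, Remark 5] to node actuators. Let $D\ge1$, $q\ge36D$, and $n=t=3q+1$. Take two directed cycles $(a_i)$ and $(b_i)$ indexed by $\mathbb Z_q$, together with one isolated node. Add $q$ nodes, the $j$th of which feeds $a_j$ and $b_{2j}$. All edge weights are one, and the spectral radius is one.

Over the horizon, the added nodes produce each vector $e_{a_i}+e_{b_{i'}}$ three times. On the cycle coordinates, $\mathcal W$ has norm at most $10q$, and its block between the cycles is $3\mathbf 1\mathbf 1^\top$.

Let $Y$ be the corresponding block of an $\epsilon$-approximation with at most $Dn$ activations. It has at most $4Dq$ nonzero entries and satisfies $\|Y-3\mathbf 1\mathbf 1^\top\|\le10\epsilon q$. If $\epsilon\le1/10$, its entries sum to at least $2q^2$, so
$$q^{3/2}/\sqrt D\le\|Y\|_F\le3q+10\epsilon q^{3/2}.$$
In either case, $\epsilon\ge1/(20\sqrt D)$.

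## VII. Concluding Remarks

For stable undirected positive networks, the worst-case number of activations per node needed to preserve the controllability Gramian is $\Theta(\log^2(1/\epsilon))$. The general order $\epsilon^{-2}$ returns if any one of stability, symmetry, or nonnegativity is dropped.

The constants in Theorem 1 are large, and we do not claim an improvement over (1) at small budgets. The sharp constant in $\exp(-\Theta(\sqrt D))$ remains open. Another question is whether the lower bound of Theorem 2 can be attained on graphs of bounded degree.
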